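# A SHORT PROOF OF UNIFORM CONSISTENCY FOR A CROSS-VALIDATED DENSITY ESTIMATOR, UNDER AN IDENTIFIABILITY CONDITION

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: Primary 62G07, secondary 62G20

Key Words and Phrases: Kernel density estimator, likelihood cross-validation, uniform consistency, moment inequalities.

## ABSTRACT

Marron's likelihood cross-validation rule on an interval $[a,b]$ is studied for a Hölder density that is positive on $[a,b]$ and a continuous, compactly supported kernel of bounded variation. A short proof is given of his lower bound for the selected bandwidth, and of almost sure uniform consistency on $[a,b]$. Almost sure uniform consistency on the whole line is obtained provided that no positive bandwidth gives zero bias throughout $[a,b]$. This condition is missing from Marron's statement, and an example shows that the statement is false without it.

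## 1. INTRODUCTION

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R$. For a kernel $K$ and a bandwidth $h>0$, put $K_h(x)=K(x/h)/h$ and

$$\hat f(x,h)=\frac1n\sum_{i}K_h(x-X_i),\qquad \hat f_j(x,h)=\frac1{n-1}\sum_{i\ne j}K_h(x-X_i).$$

Both estimators have mean $f_h=K_h*f$. Fix an interval $I=[a,b]$ with $a<b$, and write $\rho(y)=\int_IK_h(x-y)\,dx$. The cross-validated bandwidth $\hat h$ is any measurable choice of a maximizer, over all $h>0$, of

$$\hat L(h)=\prod_{j:\,X_j\in I}\hat f_j(X_j,h)^+\ \prod_{j=1}^n e^{-\rho(X_j)}.\tag{1.1}$$

Under the assumptions below, a maximizer exists almost surely once some $X_j$ lies in $I$. Until then $\hat h$ is arbitrary.

Likelihood cross-validation goes back to Habbema, Hermans and van den Broek (1974), and Chow, Geman and Wu (1983) proved its $L_1$ consistency for certain kernels and densities. The version (1.1) is due to Marron (1985). For finer asymptotics over prescribed ranges of bandwidths, see Marron (1985, 1987) and van Es (1991). The related report of Marron and Taylor (1984) was not available for comparison.

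The closest work is Marron's report *Uniform consistency of a cross-validated density estimator*, cited here as [M]. It asserts a lower bound for $\hat h$, that $\hat h\to0$, and that $\hat f(\cdot,\hat h)\to f$ uniformly on $\mathbb R$. Its proof has sixteen lemmas. It relies on expansions from two earlier reports, a limit law for spacings, and the uniform consistency theorem of Silverman (1978).

The proof given here has four lemmas and uses none of those results. The log likelihood is not expanded. It is bounded above by a truncated criterion whose mean is at most $-\text{const}/h$, and which changes by only $O((nh)^{-1/2})$ when one observation is deleted. Its fluctuations are therefore $O(h^{-1/2})$, which rules out small bandwidths. A single compactness argument handles the large ones. Apart from textbook facts, only the moment inequalities of Rosenthal and Burkholder are quoted.

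Several devices are borrowed.

- The use of isolated observations and the Kullback–Leibler comparison come from Chow, Geman and Wu (1983) and [M].
- High moments combined with a finite set of bandwidths are familiar from Stone (1984) and Marron (1987).
- Inequality (3.2) is an $L^q$ Efron–Stein inequality; see Boucheron, Bousquet, Lugosi and Massart (2005). Celisse and Mary-Huard (2015) and Lei (2025) apply such inequalities to cross-validation.
- The proof of Lemma 2.1 gives a crude form of the uniform-in-bandwidth bounds of Einmahl and Mason (2005).

The second and third assertions of [M] cannot be proved exactly as printed, because they are false. They are proved below under the identifiability condition (f.4), which [M] uses tacitly.

## 2. ASSUMPTIONS AND THEOREMS

The conditions on the density are those of [M]:

(f.1) $\|f\|_\infty<\infty$;

(f.2) $\beta=\inf_I f>0$;

(f.3) $|f(x)-f(y)|\le M|x-y|^\gamma$ on $\mathbb R$, for some $M,\gamma>0$.

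The conditions on the kernel, which may take negative values, are:

(K.1) $\int K=1$;

(K.2) $K$ is bounded and vanishes outside $[-1,1]$;

(K.3) $K$ has finite total variation $V$;

(K.4′) $K$ is continuous.

Condition (K.4) of [M] also restricts the modulus of continuity, which is not needed here. Put $h_n=n^{-1/(2\gamma+1)}$ and

$$H=\{0\}\cup\{h\in(0,\infty): f_h=f\text{ on }I\}.$$

The identifiability condition is

(f.4) $H=\{0\}$.

It holds, for instance, if $K\ge0$ and $f$ has a unique global maximizer, lying in $I$. It is what the strict inequality in Lemma 2.2.5 of [M] requires, since that inequality becomes an equality when $f_h=f$ on $I$.

**Theorem 1.** *Assume (f.1)–(f.3), (K.1)–(K.3) and (K.4′). For each $q\ge2$ there is a constant $C_q$ such that*

$$P[\hat h\le ch_n]\le C_q(c^q+n^{-2})\qquad(0<c\le1,\ n\ge2).$$

*In particular, $\lim_{c\to0}\limsup_nP[\hat h<ch_n]=0$.*

**Theorem 2.** *Under the assumptions of Theorem 1, almost surely every limit point of $\hat h$ in $[0,\infty]$ belongs to $H$. If (f.4) also holds, then $\hat h\to0$ a.s.*

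**Theorem 3.** *Under the assumptions of Theorem 1, $\sup_{x\in I}|\hat f(x,\hat h)-f(x)|\to0$ a.s. If (f.4) also holds, then*

$$\sup_{x\in\mathbb R}|\hat f(x,\hat h)-f(x)|\to0\quad\text{a.s.}$$

The last theorem shows that (f.4) cannot be deleted. It plays no part in the proofs of the first three.

**Theorem 4.** *Let $I=[-1,1]$, $f(x)=\frac15\min\{1,(3-|x|)^+\}$ and $K(u)=\frac{15}{16}(1-u^2)^2\,1_{[-1,1]}(u)$. All the assumptions of [M] hold, but*

$$\lim_{\eta\to0}\limsup_nP[\hat h\le\eta]=0,$$

*and $\hat f(2,\hat h)$ does not converge to $f(2)$ in probability.*

## 3. PROOF OF THEOREM 1

Throughout, $n$ is large, $q\ge2$, $\|\cdot\|_q$ is the $L^q(P)$ norm, and

$$s=(nh)^{-1/2}.$$

The constant $C$ may change from line to line, and depends only on $f$, $K$, $I$ and $q$.

Rosenthal's (1970) inequality states that independent centered variables satisfy

$$E\Big|\sum\xi_i\Big|^q\le C\Big[\Big(\sum E\xi_i^2\Big)^{q/2}+\sum E|\xi_i|^q\Big].$$

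Suppose that $nh\ge1$ and that $\xi_2,\dots,\xi_n$ are i.i.d. with $|\xi_i|\le C/h$ and $E|\xi_i|\le C$. Then $E|\xi_i|^r\le Ch^{1-r}$ for $r=2$ and $r=q$, so

$$\Big\|\frac1{n-1}\sum_{i\ge2}\xi_i-E\xi_2\Big\|_q\le Cs.\tag{3.1}$$

Burkholder's (1973) inequality, followed by Minkowski's, gives $\|\sum d_i\|_q\le C(\sum\|d_i\|_q^2)^{1/2}$ for martingale differences $d_i$. Hence, if $Z\in L^q$ is a symmetric function of the sample and $Z^\circ$ does not involve $X_1$,

$$\|Z-EZ\|_q\le C\sqrt n\,\|Z-Z^\circ\|_q.\tag{3.2}$$

Indeed, take $d_i=E[Z\mid X_1,\dots,X_i]-E[Z\mid X_1,\dots,X_{i-1}]$. Subtracting from $Z$ a variable that does not involve $X_i$ leaves $d_i$ unchanged. By symmetry, $\|d_i\|_q\le2\|Z-Z^\circ\|_q$.

Now let $p=\int_If$, let $v=1/f$ on $I$ and $v=0$ elsewhere, and define

$$\Delta_j=v(X_j)\big[\hat f_j(X_j,h)-f(X_j)\big],\qquad T=\sum_j\big[\Delta_j-\rho(X_j)+p\big].$$

Put $\varphi(t)=t-\log(1+t)$ for $t>-1$, and $\varphi(t)=\infty$ for $t\le-1$. The quantity $L=e^{-np}\prod_{X_j\in I}f(X_j)$ does not depend on $h$, so $\hat h$ maximizes

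$$R(h)=\log\big(\hat L(h)/L\big)=T-\sum_j\varphi(\Delta_j).$$

The truncated criterion is

$$\Lambda(h)=T-\tfrac14W,\qquad W=\sum_j\min(\Delta_j^2,s^2).$$

From $\varphi'(t)=t/(1+t)$, one has $\varphi(t)\ge\frac14\min(t^2,1)$ for all $t$, and $\varphi(t)\le t^2$ for $|t|\le\frac12$. Therefore

$$R(h)\le\Lambda(h)\quad\text{if }nh\ge1,\tag{3.3}$$

$$R(h)\ge T-\sum_j\Delta_j^2\quad\text{if }\max_j|\Delta_j|\le\tfrac12.\tag{3.4}$$

Let $M_1=M\int|K|$. By (f.3), $\|f_h-f\|_\infty\le M_1h^\gamma$, and this is at most $M_1s$ when $h\le h_n$. So for large $n$ the first of the following lemmas applies to every $h\in[1/n,h_n]$.

**Lemma 1.1.** *There are constants $h_0\in(0,1]$ and $\delta>0$ such that, whenever $1/n\le h\le h_0$ and $\sup_I|f_h-f|\le M_1s$,*

$$\|\Delta_1\|_q\le Cs,\qquad \|T\|_q+\|\Lambda-E\Lambda\|_q\le Ch^{-1/2},\qquad E\Lambda\le-3\delta/h.$$

**Lemma 1.2.** *With probability at least $1-Cn^{-2}$, some $X_j$ lies in $I$ and $R(h)=-\infty$ for all $h\le1/n$.*

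**Lemma 1.3.** *With probability at least $1-Cn^{-2}$, $\Lambda(h)\le-\delta/h$ for all $h\in[1/n,h_n]$.*

To deduce the theorem, let $Y=h(|T|+\sum_j\Delta_j^2)$, evaluated at $h=h_n$, where $s=h_n^\gamma$. Lemma 1.1 gives $\|Y\|_q\le C$ for every $q$. It also gives $P[\max_j|\Delta_j|>\frac12]\le Cnh_n^{\gamma q}$, which is $O(n^{-2})$ for large $q$. By (3.4),

$$P[R(h_n)<-Y/h_n]\le Cn^{-2}.\tag{3.5}$$

Outside the three exceptional events, $R(\hat h)\ge R(h_n)>-\infty$, so $\hat h>1/n$. If also $\hat h\le ch_n$, then (3.3) and Lemma 1.3 give

$$-Y/h_n\le R(\hat h)\le-\delta/\hat h\le-\delta/(ch_n).$$

Thus $Y\ge\delta/c$, an event of probability at most $Cc^q$. Enlarging the constant covers small $n$. It remains to prove the lemmas.

### Proof of Lemma 1.1

Condition on $X_1$ and apply (3.1) to $\xi_i=K_h(X_1-X_i)$. With (f.2) and the assumed bias bound, this gives $\|\Delta_1\|_q\le Cs$.

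*The mean.* Since $E\Delta_1=\int_I(f_h-f)$ and $E\rho(X_1)=\int_If_h$, one has $ET=0$. For $x\in I$,

$$\operatorname{Var}K_h(x-X_1)=\frac1h\int K(u)^2f(x-hu)\,du-f_h(x)^2\ge\frac{\beta-Mh^\gamma}{h}\int K^2-C.$$

Thus, if $h_0$ is small enough, there is a constant $\kappa>0$ with

$$E\Delta_1^2\ge\int_I\frac{\operatorname{Var}\hat f_1(x,h)}{f(x)}\,dx\ge\kappa s^2.$$

For $z\ge0$ and $0<\theta\le1$, one has $\min(z,1)\ge\theta z-\theta^2z^2$. Taking $z=\Delta_1^2/s^2$ and using $E\Delta_1^4\le Cs^4$ gives

$$EW\ge ns^2(\theta\kappa-C\theta^2).$$

Fix $\theta$ so small that the bracket is positive, and call the bracket $12\delta$. Since $ns^2=1/h$, it follows that $E\Lambda\le-3\delta/h$.

*The fluctuations.* For $j\ge2$, the contribution of $X_1$ to $\Delta_j$ is

$$u_j=\frac{v(X_j)K_h(X_j-X_1)}{n-1}.$$

Given $X_1$, the variables $(n-1)u_j$ are i.i.d. with mean $\rho(X_1)$. They and their absolute values satisfy the hypotheses of (3.1). Hence

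$$\Big\|\sum_{j\ge2}u_j-\rho(X_1)\Big\|_q\le Cs,\qquad\Big\|\sum_{j\ge2}|u_j|\Big\|_q\le C.$$

Neither of the variables

$$T^\circ=np+\sum_{j\ge2}\big[\Delta_j-u_j-\rho(X_j)\big],\qquad W^\circ=\sum_{j\ge2}\min\big((\Delta_j-u_j)^2,s^2\big)$$

involves $X_1$. Since $t\mapsto\min(t^2,s^2)$ has Lipschitz constant $2s$,

$$T-T^\circ=\Delta_1+\sum_{j\ge2}u_j-\rho(X_1),\qquad|W-W^\circ|\le s^2+2s\sum_{j\ge2}|u_j|.$$

Both differences have $L^q$ norm at most $Cs$. By (3.2), both $\|T\|_q$ and $\|W-EW\|_q$ are at most $C\sqrt n\,s=Ch^{-1/2}$. ∎

### Proof of Lemma 1.2

Let $N$ count the observations in $I$ whose distance from every other observation exceeds $1/n$. If $N>0$, then $\hat L(h)=0$ for all $h\le1/n$, by (K.2). Also

$$EN\ge np\,(1-2\|f\|_\infty/n)^{n-1}\ge n/C.$$

Let $N^\circ$ be the same count with $X_1$ deleted. Inserting a point creates at most one isolated point and destroys at most two, so $|N-N^\circ|\le2$. By (3.2) with $q=4$,

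$$P[N=0]\le\frac{E(N-EN)^4}{(EN)^4}\le Cn^{-2}.\qquad∎$$

### Proof of Lemma 1.3

Put $\tau=n^{-6}$, and consider the grid of points $1/n+k\tau$, $k=0,1,\dots$, lying in $[1/n,h_n]$. It has at most $n^6$ points. At each of them, Lemma 1.1 with $q=16(2\gamma+1)$ gives

$$P[\Lambda(h)>-2\delta/h]\le Ch^{q/2}\le Cn^{-8}.$$

So with probability at least $1-Cn^{-2}$, $\Lambda(h)\le-2\delta/h$ on the whole grid.

Next consider the $n(n-1)$ differences $d=X_j-X_i$, $i\neq j$. Any two of them differ by a nonzero integer combination of the observations. By conditioning on all but one observation, they are within $\tau$ of each other with probability at most $2\tau\|f\|_\infty$. So with probability at least $1-Cn^{-2}$, all the differences are more than $\tau$ apart.

Suppose both events occur. Take $h\in[1/n,h_n]$, and let $h'$ be the largest grid point not exceeding $h$. If $t\in[-1,1]$ lies between $d/h$ and $d/h'$, then $d$ lies between $th$ and $th'$, in an interval of length at most $\tau$. For each $t$, this can happen for at most one $d$. The intervals with endpoints $d/h$ and $d/h'$ are therefore disjoint within $[-1,1]$, and

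$$\sum_d|K(d/h)-K(d/h')|\le V.$$

Since $1/h\le n$ and $0\le1/h'-1/h\le n^{-4}$, it follows that

$$\sum_j|\Delta_j(h)-\Delta_j(h')|\le\frac{nV+n^{-2}\|K\|_\infty}{\beta(n-1)}\le C.$$

The formula $\rho(y)=\int_{(a-y)/h}^{(b-y)/h}K$ gives $|\partial\rho/\partial h|\le2\|K\|_\infty/h$. Hence $\sum_j\rho(X_j)$ changes by at most $Cn^2\tau$ between $h'$ and $h$. The quantity $ns^2=1/h$ changes by at most $n^{-4}$.

For $s\le1$, the function $\min(t^2,s^2)$ is 2-Lipschitz in $t$ and 1-Lipschitz in $s^2$. Thus $|\Lambda(h)-\Lambda(h')|\le C$, and

$$\Lambda(h)\le-2\delta/h+C\le-\delta/h$$

as soon as $h_n\le\delta/C$. This proves the lemma, and with it Theorem 1. ∎

## 4. PROOF OF THEOREMS 2 AND 3

Write $P_n$ for the empirical measure and $P$ also for the law of $X_1$. Extend $f_h$ to $h\in[0,\infty]$ by taking $f$ at $h=0$ and the zero function at $h=\infty$. The bounds

$$\|f_h-f_{h'}\|_\infty\le M_1|h-h'|^\gamma,\qquad\|f_h\|_\infty\le\|K\|_\infty/h$$

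show that $h\mapsto f_h$ is continuous on $[0,\infty]$ in the uniform norm. One lemma is needed.

**Lemma 2.1.** *Almost surely,*

$$\|\hat f(\cdot,\hat h)-f_{\hat h}\|_\infty\to0\qquad\text{and}\qquad\max_j\|\hat f_j(\cdot,\hat h)-f_{\hat h}\|_\infty\to0.$$

By Markov's inequality with $q$ large, the probabilities $P[Y>(nh_n)^{1/2}]$ are summable. Together with (3.5) and the Borel–Cantelli lemma, this gives

$$\liminf_nR(\hat h)/n\ge\liminf_nR(h_n)/n\ge0\quad\text{a.s.}\tag{4.1}$$

Fix a sample sequence for which (4.1) and Lemma 2.1 hold and $P_n\to P$ weakly. Suppose that $\hat h\to h_*\in[0,\infty]$ along a subsequence, and put $g=f_{h_*}$. Along this subsequence, $\hat f(\cdot,\hat h)$ and all the $\hat f_j(\cdot,\hat h)$ converge uniformly to $g$. Since $n^{-1}\sum_j\rho(X_j)=\int_I\hat f(x,h)\,dx$, for each $\varepsilon>0$ one eventually has

$$\frac{R(\hat h)}n\le\int_I\log\frac{g^++\varepsilon}{f}\,dP_n-\int_I\big[\hat f(x,\hat h)-f(x)\big]\,dx.$$

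The first integrand is continuous on $I$, and the endpoints of $I$ have probability zero. Let $n\to\infty$ along the subsequence, and then let $\varepsilon\downarrow0$. By (4.1) and monotone convergence,

$$0\le\int_I\Big[f\log\frac{g^+}f-g+f\Big]dx=-\int_If\,\varphi\Big(\frac{g-f}f\Big)dx.$$

Now $\varphi\ge0$, with equality only at $0$, and $f$ and $g$ are continuous. Hence $g=f$ on $I$. This excludes $h_*=\infty$ and shows that $h_*\in H$, which proves Theorem 2.

The function $h\mapsto\sup_I|f_h-f|$ is continuous on the compact set $[0,\infty]$ and vanishes on $H$. By Theorem 2, its value at $\hat h$ tends to $0$ a.s. Under (f.4), moreover, $\|f_{\hat h}-f\|_\infty\le M_1\hat h^\gamma\to0$ a.s. Both parts of Theorem 3 now follow from Lemma 2.1.

### Proof of Lemma 2.1

Apply Theorem 1 with $c=h_n^\gamma$ and $q$ large. By the Borel–Cantelli lemma, almost surely $n\hat h>nh_n^{1+\gamma}=h_n^{-\gamma}$ for all large $n$. In particular,

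$$n\hat h/\log n\to\infty\quad\text{a.s.}\tag{4.2}$$

Fix $\varepsilon\in(0,1]$. Since $e^x\le1+x+x^2$ for $|x|\le1$, every interval $J$ satisfies

$$E\exp\{\pm\varepsilon n(P_n-P)(J)\}\le\exp\{\varepsilon^2nP(J)\}.$$

So, except with probability at most $2n^{-4}$,

$$|(P_n-P)(J)|\le\varepsilon P(J)+\frac{4\log n}{\varepsilon n}.\tag{4.3}$$

Cut the line into $n$ intervals of probability $1/n$. There are at most $n^2$ unions of consecutive cells, so almost surely (4.3) holds for all of them when $n$ is large. Any interval lies between two such unions, the smaller possibly empty, whose probabilities differ by at most $2/n$. Hence, almost surely for large $n$, (4.3) holds for all intervals at once, with $4$ replaced by an absolute constant.

By (K.2), (K.3) and (K.4′), $K(u)=\int_{-1}^11\{t\le u\le1\}\,dK(t)$. Therefore, simultaneously for all $x$ and $h$,

$$|\hat f(x,h)-f_h(x)|=\frac1h\Big|\int_{-1}^1(P_n-P)\big([x-h,\,x-th]\big)\,dK(t)\Big|\le V\Big(2\varepsilon\|f\|_\infty+\frac{C\log n}{\varepsilon nh}\Big).$$

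Take $h=\hat h$, use (4.2), and let $\varepsilon\to0$ through a sequence. This proves the first assertion. The second follows from (4.2) and

$$|\hat f_j(x,h)-\hat f(x,h)|\le\frac{2\|K\|_\infty}{(n-1)h}.\qquad∎$$

## 5. PROOF OF THEOREM 4

Both $f$ and $K$ are Lipschitz, so the assumptions of [M] hold with $\gamma=1$, including its condition on the modulus of continuity of $K$. Since $f$ is constant on $[-2,2]$, one has $f_h=f$ on $I$ for all $h\le1$. Thus Lemma 1.1 applies to every $h\in[1/n,h_0]$.

Let $D=h\,\partial/\partial h$. Then $DK_h=\tilde K_h$, where $\tilde K(u)=-(uK(u))'$ is bounded, vanishes outside $[-1,1]$, and has integral zero. In particular, $\tilde K_h*f=0$ on $I$ for $h\le1$. The arguments bounding $\Delta_1$ and $T$ in Lemma 1.1 therefore apply with $\tilde K$ in place of $K$, and give

$$\|D\Delta_1\|_2\le Cs,\qquad\|DT\|_2\le Ch^{-1/2}.$$

Put $Z(h)=(h\Lambda(h)+3\delta)^+$. By Lemma 1.1, $Z\le h|\Lambda-E\Lambda|$, so $\|Z(h)\|_2\le C\sqrt h$. The function $Z$ is Lipschitz on $[1/n,h_0]$, and for almost every $h$,

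$$|Z'(h)|\le|T|+W+|DT|+\sum_j\big(2s|D\Delta_j|+s^2\big).$$

The right side has $L^2$ norm at most $C/h$. For $1/n<\eta\le h_0$, the Cauchy–Schwarz inequality now gives

$$E\sup_{1/n\le h\le\eta}Z(h)^2\le EZ(\eta)^2+2E\int_{1/n}^\eta Z|Z'|\,dh\le C\eta+C\int_0^\eta h^{-1/2}\,dh\le C\sqrt\eta.$$

If $\Lambda(h)>-\delta/h$, then $Z(h)>2\delta$. So by Markov's inequality, (3.3) and Lemma 1.2,

$$P\Big[\sup_{h\le\eta}R(h)>-\delta/\eta\Big]\le C\sqrt\eta+Cn^{-2}.$$

At the fixed bandwidth $h_0$, Lemma 1.1 shows that $|T|+\sum_j\Delta_j^2$ is bounded in $L^1$ and that $P[\max_j|\Delta_j|>\frac12]\le Cns^6\le Cn^{-2}$. By (3.4),

$$P[R(h_0)\le-\delta/\eta]\le C\eta+Cn^{-2}.$$

Since $R(\hat h)\ge R(h_0)$, it follows that $\limsup_nP[\hat h\le\eta]\le C\sqrt\eta$. This is the first assertion.

Finally, fix $\eta$ with $C\sqrt\eta\le\frac12$. The density attains its maximum at $2$ and is strictly smaller to the right of $2$, while $K>0$ on $(-1,1)$. Hence $f_h(2)<f(2)$ for every $h\in(0,\infty]$. By continuity, there is an $m>0$ with $f_h(2)\le f(2)-2m$ for all $h\in[\eta,\infty]$. Lemma 2.1 then gives

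$$\liminf_nP\big[\hat f(2,\hat h)\le f(2)-m\big]\ge\tfrac12.\qquad∎$$

## REFERENCES

Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* 33, 514–560.

Burkholder, D.L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* 1, 19–42.

Celisse, A. and Mary-Huard, T. (2015). Theoretical analysis of cross-validation for estimating the risk of the k-nearest neighbor classifier. arXiv:1508.04905.

Chow, Y.S., Geman, S. and Wu, L.D. (1983). Consistent cross-validated density estimation. *Ann. Statist.* 11, 25–38.

Einmahl, U. and Mason, D.M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* 33, 1380–1403.

Habbema, J.D.F., Hermans, J. and van den Broek, K. (1974). A stepwise discriminant analysis program using density estimation. *Compstat 1974*, 101–110. Physica Verlag, Vienna.

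Lei, J. (2025). A modern theory of cross-validation through the lens of stability. arXiv:2505.23592.

[M] Marron, J.S. Uniform consistency of a cross-validated density estimator. Report, University of North Carolina, Chapel Hill.

Marron, J.S. (1985). An asymptotically efficient solution to the bandwidth problem of kernel density estimation. *Ann. Statist.* 13, 1011–1023.

Marron, J.S. (1987). A comparison of cross-validation techniques in density estimation. *Ann. Statist.* 15, 152–162.

Marron, J.S. and Taylor, R.L. (1984). On the modified likelihood for density estimation. Mimeo Series #1560, University of North Carolina, Chapel Hill.

Rosenthal, H.P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.* 8, 273–303.

Silverman, B.W. (1978). Weak and strong uniform consistency of the kernel estimate of a density and its derivatives. *Ann. Statist.* 6, 177–184.

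Stone, C.J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* 12, 1285–1297.

van Es, A.J. (1991). *Aspects of Nonparametric Density Estimation.* CWI Tract 77, Amsterdam.
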